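# Hierarchical Multiple Kernel Learning without Enumerating the Selected Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical multiple kernel learning (HKL) selects among exponentially many kernels arranged on a directed grid. Existing algorithms grow a working set until a sufficient optimality condition holds. Their cost is polynomial in the size of that set, which can be exponential even when the solution uses one kernel. We remove this dependence. For all product kernels and the usual geometric weights, a randomized algorithm solves HKL to accuracy $\varepsilon$ in time polynomial in the input size and in $R^2/(\lambda\varepsilon)$, where $\lambda$ is the regularization parameter and $R$ is a weighted radius of the data, at most one for Gaussian kernels. This holds even when the solution selects the whole grid. The main tool is a dimension-free two-sided bound on the dual of the hierarchical norm, which also sharpens the known sufficient condition. Finally, we show that polynomial time in the number of kernels in the solution, with no dependence on $R$, would imply $\mathrm{NP}\subset\mathrm{BPP}$.

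## 1 Introduction

Multiple kernel learning turns the choice of a kernel into a convex problem, at a cost that grows with the number of candidates. In nonlinear variable selection the natural candidates are all interactions between $p$ variables, far too many to list.

Bach [1, 2] arranged these kernels on a directed acyclic graph and penalized them with the hierarchical norms of [3]. His main technical result is a computable condition under which a solution on a small working set is nearly optimal for the whole problem. It gives an algorithm that is polynomial in the size of the final working set. Later work extends the penalty and changes the inner solver, but keeps this search strategy [4, 5]. The absence of a convergence rate was pointed out in [6], where a rate is obtained by sampling, for a different penalty whose groups do not overlap.

Two questions therefore remain. (1) Can optimality be decided when the sufficient condition fails? (2) Can the running time be bounded in advance, however many kernels are selected?

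We answer both on directed grids with geometrically growing weights. In Section 2 we bound the dual norm from both sides by a closed-form expression involving three random vertices. In Section 3 we deduce a sharper sufficient condition. We then show that a polynomial-size sample of groups and kernels approximates the dual norm for all dual variables at once. This gives a two-sided optimality test, and our main result, Proposition 5: a running time in which the number of selected kernels does not appear. Section 4 gives hardness results, and Section 5 gives examples where the gain over [1] is exponential.

Several of our tools have precedents. Product kernels are sampled one coordinate at a time in [6], and by leverage scores in [7]. Sums of norms are sparsified by sampling in [8], but the number of terms kept there is nearly linear in the dimension, which is exponential here. The resampling step behind our dual norm bound is inspired by the entropic and Bayesian proofs [9, 10] of the spread lemma of [11].

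## 2 Hierarchical multiple kernel learning (HKL)

We are given observations $(x_j,y_j)$, $j=1,\dots,n$, and a finite nonnegative loss $\ell$, convex in its second argument. For $u\in\mathbb R^n$, let $\mathcal L(u)=\frac1n\sum_j\ell(y_j,u_j)$.

### 2.1 Kernels and weights on directed grids

Let $V=\{0,\dots,q\}^p$, ordered coordinatewise. We write $v\vee w$ and $v\wedge w$ for the coordinatewise maximum and minimum, $|v|=\sum_i v_i$ for the depth, and $\mathrm D(v)=\{w:w\ge v\}$ for the descendants of $v$. A *hull* is a nonempty set $J$ such that $v\le w\in J$ implies $v\in J$. The *sources* of $J^c$ are its minimal elements.

Vertex $w$ carries the kernel $k_w=\prod_i k_{i,w_i}$, with feature map $\Phi_w$ and kernel matrix $K_w$. The input consists of the labels and the $p(q+1)$ positive semidefinite matrices $K_{i,l}$ of the factors. As in the polynomial-time algorithm of [1], the weights are products, $d_v=\prod_i d_{i,v_i}$ with $d_{i,l}>0$. We set
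$$s_{i,l}=d_{i,0}+\dots+d_{i,l},\qquad s_w=\prod_i s_{i,w_i}=\sum_{v\le w}d_v .$$

**Growth of the weights.** Fix $c\in(0,1/2]$ such that $d_{i,l}\ge c\,s_{i,l}$ for all $i,l$, and define
$$C=\frac{\log c}{\log(1-c)}\ge1,\qquad a=4+6C .$$
Throughout, "polynomial" means with a degree depending only on $c$. For the usual weights $d_v=b^{|v|}$ with $b>1$, we may take $c=\min(1/2,1-1/b)$, so that $a=10$ for all $b\ge2$. If $q$ is fixed, any fixed $b>0$ is allowed. We count arithmetic operations and, as in [1], treat a single kernel learning problem as a primitive of polynomial cost.

### 2.2 The hierarchical norm and its dual

Write $\beta_B$ for the vector $\beta$ with all blocks outside $B$ set to zero. HKL minimizes
$$F(\beta)=\mathcal L\big((\langle\beta,\Phi(x_j)\rangle)_j\big)+\frac\lambda2\Omega(\beta)^2,\qquad \Omega(\beta)=\sum_{v\in V}d_v\|\beta_{\mathrm D(v)}\| .$$
Let $\Omega^*$ be the dual norm and $g(\alpha)=\sum_j\alpha_j\Phi(x_j)$, so that $\|g_w(\alpha)\|^2=\alpha^\top K_w\alpha$. By Fenchel duality, the optimal value is
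$$F^*=\max_{\alpha\in\mathbb R^n}\ -\mathcal L^*(-\lambda\alpha)-\frac\lambda2\Omega^*(g(\alpha))^2. \tag{1}$$

Both $\Omega$ and $\Omega^*$ are nondecreasing functions of the block norms. Since $\sum_vd_v\beta_{\mathrm D(v)}=(s_w\beta_w)_w$, the triangle inequality and duality give the bounds used in [1]:
$$\Omega(\beta)^2\ge\sum_ws_w^2\|\beta_w\|^2,\qquad \Omega^*(g(\alpha))^2\le\alpha^\top\bar K\alpha,\quad\text{where }\ \bar K=\sum_w\frac{K_w}{s_w^2}. \tag{2}$$

The second bound can be exponentially loose, and our first result measures by how much. Given a probability distribution $\mu$ on $V$, let $z=z'\vee z''$, where $z',z''$ are independent with law $\mu$. Define
$$M_w=\mathbb E\Big[1_{w\le z}\,\frac{s_w}{s_z}\Big]\in[0,1]. \tag{3}$$

**Proposition 1.** *Let $\|g_w\|^2=s_w^2\mu_w$ for all $w$. For $B\subset V$, let $T(B)=\sum_{w\in B}\mu_wM_w$. Then*
$$T(B)\le\Omega^*(g_B)\le T(B)^{1/a}.$$

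Every nonzero $g$ has this form after rescaling, and for such $g$ the bound of [1] is $\Omega^*(g)\le1$. Proposition 1 thus determines the slack in that bound up to a fixed power, whatever $p$ and $q$. It also holds on grids with unequal sides. All proofs are in the Appendix.

## 3 Optimization problem

### 3.1 A sharper condition for global optimality

Let $J$ be a hull. Let $(\beta,\alpha)$ be a primal-dual solution of the problem restricted to vectors supported on $J$, and put $\delta=\Omega(\beta)$ and $g=g(\alpha)$. The restricted dual is Eq. (1) with $g_J$ in place of $g$, and optimality gives $\Omega^*(g_J)=\delta$. The duality gap of $(\beta,\alpha)$ in the full problem is therefore exactly
$$\mathrm{gap}=\frac\lambda2\big(\Omega^*(g)^2-\delta^2\big). \tag{4}$$
Define
$$\Sigma_t=\sum_{w\ge t}\frac{\alpha^\top K_w\alpha}{(\sum_{t\le v\le w}d_v)^2},\qquad \Sigma_J=\max_{t\in\mathrm{sources}(J^c)}\Sigma_t .$$
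Proposition 3 of [1] states that the gap is at most $\varepsilon$ under the condition
$$(S_{J,\varepsilon})\qquad \Sigma_J\le\delta^2+\varepsilon/\lambda .$$

The set $\mathrm D(t)$ is itself a grid, and its weights satisfy the growth condition with the same $c$. Let $T_t$ be the number $T(\mathrm D(t))$ computed on this grid, with $\mu$ proportional to the terms of $\Sigma_t$. If $\Sigma_t=0$, let $T_t=0$.

**Proposition 2 (Sufficient condition).** *If $\max_{t\in\mathrm{sources}(J^c)}\Sigma_tT_t^{2/a}\le\delta^2+2\varepsilon/\lambda$, then the gap is at most $\varepsilon$. Each $T_t$ can be computed deterministically in $O(n^6p(q+1)^3)$ operations.*

Since $T_t\le1$, this test accepts whenever $(S_{J,\varepsilon})$ does. The new factor can be exponentially small: if $q=1$, $d_v=2^{|v|}$ and all $\alpha^\top K_w\alpha$ are equal and positive, then $T_t=0.805^{\,p-|t|}$.

### 3.2 Reduction to a small multiple kernel learning problem

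To obtain a two-sided test we approximate $\Omega^*$ itself. Assume $\bar K\neq0$, and let $\bar K^+$ be its pseudo-inverse. From now on, $\mu$ is the leverage score distribution
$$\mu_w=\frac{\operatorname{tr}(\bar K^+K_w)}{s_w^2\operatorname{rank}\bar K},$$
and $M$ is given by Eq. (3). For an accuracy $\tau\in(0,1]$ and a failure probability $\xi\in(0,1)$, set
$$\rho=\tau/9,\qquad\theta=(\rho/\sqrt n)^a,\qquad m_0=\lceil16(\rho\theta)^{-2}\rceil,$$
$$m=\Big\lceil\frac{2\,(m_0\log|V|+\log(4/\xi))}{(\rho\theta)^2}\Big\rceil,\qquad N=\Big\lceil\frac{8n^4}{\rho^2}\Big(m\log\frac m{\rho^2}+\log\frac{4n^2}\xi\Big)\Big\rceil .$$
Since $\log|V|=p\log(q+1)$, both $m$ and $N$ are polynomial. We draw two independent lists, in which repeated vertices count as distinct entries.

**Sampled groups.** The list $G$ has $m$ independent entries. For each, draw $z$ as in Eq. (3), then draw $v\le z$ with probability $d_v/s_z$. Give this entry the weight $\hat d_v=s_v/(mM_v)$.

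**Sampled kernels.** The list $W$ consists of $N$ independent draws from $\mu$.

Let $S=\{w:M_w\ge\theta\}$. This set is never listed; we only test membership in it. For $\eta\in(0,\infty)^G$, define
$$\zeta_w(\eta)=\Big(\sum_{v\in G,\ v\le w}\frac{\hat d_v^2}{\eta_v}\Big)^{-1}$$
if $w\in S$ and the sum is nonempty, and $\zeta_w(\eta)=0$ otherwise. Finally, let
$$\hat K(\eta)=\frac1N\sum_{w\in W}\frac{\zeta_w(\eta)}{\mu_w}K_w,\qquad H=\Big\{\eta:\ \eta_v\ge\frac\rho m,\ \sum_{v\in G}\eta_v\le1\Big\}.$$

**Proposition 3 (Uniform approximation).** *The construction takes time polynomial in $n,p,q,1/\tau$ and $\log(1/\xi)$. With probability at least $1-\xi$, for all $\alpha\in\mathbb R^n$ simultaneously,*
$$\Big|\max_{\eta\in H}\alpha^\top\hat K(\eta)\alpha-\Omega^*(g(\alpha))^2\Big|\le\tau\,\alpha^\top\bar K\alpha .$$

No assumption is made on the factor kernels. The sample does not depend on the labels, the loss or $\lambda$, so it serves for a whole regularization path. Together with Eq. (4), it answers our first question.

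**Proposition 4 (Two-sided test).** *For any hull $J$, the gap can be computed to within $\varepsilon$, with probability at least $1-\xi$, in time polynomial in $n,p,q,|J|,\log(1/\xi)$ and $\lambda(\delta^2+\Sigma_J)/\varepsilon$.*

Condition $(S_{J,\varepsilon})$ gives no information once $\Sigma_J$ exceeds $\delta^2+\varepsilon/\lambda$. Proposition 4 remains efficient when it does so by any polynomial factor, and it also detects when the gap is large.

### 3.3 Kernel sampling algorithm

We can now do without the working set. Suppose that $\ell$ is $L$-Lipschitz in its second argument, and let
$$R^2=\max_j\bar K_{jj}=\max_j\prod_{i=1}^p\sum_{l=0}^q\frac{(K_{i,l})_{jj}}{s_{i,l}^2}.$$
Let $\mathcal B(\eta)$ be the optimal value of the single kernel learning problem with matrix $\hat K(\eta)$.

- **Input:** matrices $K_{i,l}$, weights $d_{i,l}$, labels, $\lambda$, $\varepsilon$, $\xi$.
- **Algorithm:**
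  1. Draw $G$ and $W$, with $\tau=\min\{1,\lambda\varepsilon/(4L^2R^2)\}$.
  2. Minimize $\mathcal B$ over $H$ to accuracy $\varepsilon/2$ by projected subgradient descent, obtaining $\eta$.
  3. Compute a dual solution $\alpha$ of the single kernel problem with matrix $\hat K(\eta)$.
- **Output:** $G,\eta,\alpha$, which represent $\hat\beta_w=\zeta_w(\eta)\sum_j\alpha_j\Phi_w(x_j)$ for all $w\in V$.

**Proposition 5 (Main result).** *With probability at least $1-\xi$, the output satisfies $F(\hat\beta)\le F^*+\varepsilon$. The running time is polynomial in*
$$n,\quad p,\quad q,\quad \frac{L^2R^2}{\lambda\varepsilon},\quad\log\frac1\xi .$$
*For the square loss with $|y_j|\le Y$ and $\varepsilon\le Y^2$, the same guarantee is obtained by running the algorithm on the Huber loss with threshold $L=Y(1+2R/\sqrt\lambda)$.*

The guarantee concerns the original objective, with all $(q+1)^p$ kernels and groups. If the root has weight one, then $R^2\le\max_j\sum_wk_w(x_j,x_j)$. For the Gaussian decompositions of [1] with the hinge or logistic loss, we thus have $LR\le1$, and the cost is polynomial in $n,p,q,1/\lambda$ and $1/\varepsilon$ on every dataset.

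**Using the predictor.** Any $\zeta_w(\eta)$ can be evaluated exactly in polynomial time. At a point $x$, a draw $w\sim\mu$ gives the unbiased estimate $\mu_w^{-1}\zeta_w(\eta)\sum_j\alpha_jk_w(x_j,x)$ of $\langle\hat\beta,\Phi(x)\rangle$. Its variance is at most $4n(LR/\lambda)^2\sum_wk_w(x,x)/s_w^2$, so predictions are obtained by averaging.

## 4 Hardness results

The working set of [1] includes kernels that are added only to certify optimality. One might hope to pay only for the hull of the true solution, or to reduce the error term of Proposition 3. The next result limits both hopes.

**Proposition 6.** *Let $q=1$ and $d_v=b^{|v|}$, and allow randomized algorithms with bounded error.*

*(a) Let $b=2$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, the value $F^*$ for the square loss cannot be computed to within $\varepsilon$ in time polynomial in the input length, $1/\varepsilon$, and the size of the hull of the solution.*

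*(b) Let $b=2$ and fix $\gamma>0$. Unless $\mathrm{NP}\subset\mathrm{BPP}$, the number $\Omega^*(g)^2$, for $g=g(\alpha)$, cannot be computed to within*
$$\tau\Big(\Omega^*(g)^2+\sum_w\|g_w\|^2/s_w^{2+\gamma}\Big)$$
*in time polynomial in the input length and $1/\tau$.*

*(c) Let $b\ge2$ be part of the input. If the error $\tau\,\alpha^\top\bar K\alpha$ could be achieved in time $\tau^{-o(1)}$ times a polynomial in the input length, then Max-Cut on $r$ vertices could be solved in time $2^{o(r)}$.*

Proposition 3 achieves the error in (b) with $\gamma=0$, so the power of $s_w$ in $\bar K$ is the largest possible.

## 5 Examples

Take $q=1$, $d_v=2^{|v|}$, $p\ge2$, and the factors $k_{i,0}=(1-x_i)(1-x_i')$ and $k_{i,1}=9x_ix_i'$. Use the square loss, $\lambda=1/2$, and the two observations $\mathbf 0$ and $\mathbf 1$. Then $\Phi(\mathbf 0)$ equals $1$ at the root, $\Phi(\mathbf 1)$ equals $3^p$ at the top vertex, and all other features vanish. Thus $R=1$, and in both cases below Proposition 5 gives time polynomial in $p$ and $1/\varepsilon$.

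**One selected kernel.** Let $y=(2,3/4)$. For every hull $J\ne V$, the restricted solution is supported on the root, with $\delta=1$ and $\alpha=(1,3/4)$. It is globally optimal, because
$$\langle g,\beta\rangle=\beta_{\mathbf 0}+\tfrac34\,3^p\beta_{\mathbf 1}\le|\beta_{\mathbf 0}|+(3^p-1)|\beta_{\mathbf 1}|\le\Omega(\beta)\quad\text{for all }\beta.$$
However, $\Sigma_t=\frac9{16}(9/4)^{|t|}\ge81/64$ for all $t\neq\mathbf 0$. For $\varepsilon\le1/8$, condition $(S_{J,\varepsilon})$ therefore fails until $J$ contains all $2^p$ vertices.

**All vertices selected.** Let $y=(0,1)$. Taking only $\beta_{\mathbf 1}=3^{-p}/2$ gives $F=1/8$, whereas $\beta_{\mathbf 1}=0$ forces $F\ge1/4$. Any method that lists the hull of its output needs $2^p$ steps to reach an accuracy below $1/8$.

## 6 Conclusion

The cost of HKL on a directed grid can be bounded in terms of a weighted radius of the data, independently of the number of selected kernels. This is a complexity result: the exponents are large ($m$ grows as $n^{2a}$), and we make no claim of a practical speed-up. It concerns the objective value and does not assert that $\hat\beta$ has the exact support of the solution. Smaller exponents, a deterministic version of Proposition 3, and weights for which $c$ tends to zero remain open.

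## A Proof of Proposition 1

Only block norms matter, so we take $g_w=s_w\sqrt{\mu_w}$ and $\beta_w$ to be nonnegative scalars.

### A.1 Lower bound

Fix $z\in V$. Let $\beta_w=\sqrt{\mu_w}$ if $w\in B$ and $w\le z$, and $\beta_w=0$ otherwise. Then $\Omega(\beta)\le\sum_{v\le z}d_v=s_z$, and so
$$\Omega^*(g_B)\ge\sum_{w\in B,\ w\le z}\mu_w\frac{s_w}{s_z}.$$
Averaging over $z=z'\vee z''$ gives $\Omega^*(g_B)\ge T(B)$.

### A.2 A resampling lemma

All random variables below have finite range, and $P(X\mid Y)$ denotes the conditional probability evaluated at the random point $(X,Y)$. If $\psi\ge0$ and $\psi(X,Y)>0$ almost surely, Jensen's inequality gives
$$\mathbb E\log\frac{\psi(X,Y)}{P(X\mid Y)}\le\log\max_y\sum_x\psi(x,y). \tag{5}$$

We may assume $\omega=\Omega^*(g_B)>0$. Choose $\beta\ge0$, supported on $\{w\in B:\mu_w>0\}$, with $\Omega(\beta)=1$ and $\langle g,\beta\rangle=\omega$. Set
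$$h=\log(1/\omega),\qquad r_v=\|\beta_{\mathrm D(v)}\|,\qquad\nu_w=s_w\sqrt{\mu_w}\,\beta_w/\omega .$$
Then $\nu$ is a probability distribution on $B$.

**Lemma 1.** *Let $Z$ be a random variable, $w$ a function of $Z$ with law $\nu$, and $v$ a random vertex with $v\le w$. Put*
$$\kappa=\mathbb E\log\frac{P(v\mid Z)}{d_v/s_w}.$$
*Given $(Z,v)$, draw $\tilde w$ from the conditional law of $w$ given $v$ alone. Then $\tilde w\ge v$, the law of $\tilde w$ is $\nu$, and*
$$\mathbb E\log\frac{s_{w\vee\tilde w}}{s_w}=\mathbb E\log\frac{s_w}{s_{w\wedge\tilde w}},\qquad \mathbb E\log\frac{P(\tilde w\mid Z)}{\mu_{\tilde w}}+\mathbb E\log\frac{s_{w\vee\tilde w}}{s_w}\le2h+3\kappa .$$

**Proof.** The pairs $(v,\tilde w)$ and $(v,w)$ have the same law, which gives the first two claims. The equality follows from $s_{w\vee\tilde w}s_{w\wedge\tilde w}=s_ws_{\tilde w}$ and $\mathbb E\log s_{\tilde w}=\mathbb E\log s_w$.

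Almost surely $r_v\ge\beta_w>0$. We have $\sum_vd_vr_v=1$, and $\sum_{w\ge v}\beta_w^2/r_v^2=1$ whenever $r_v>0$. Applying Eq. (5) to each of these sums gives
$$2\,\mathbb E\log\frac{d_vr_v}{P(v)}+\mathbb E\log\frac{\beta_w^2}{r_v^2\,P(w\mid v)}\le0 .$$
The factors $r_v$ cancel. Substituting $\beta_w^2=\omega^2\nu_w^2/(s_w^2\mu_w)$ and $\nu_w/P(v)=P(w\mid v)/P(v\mid w)$, we obtain
$$\mathbb E\log\frac{P(w\mid v)}{\mu_w}\le2h+2\,\mathbb E\log\frac{P(v\mid w)}{d_v/s_w}\le2h+2\kappa. \tag{6}$$
The last step uses $\mathbb E\log[P(v\mid w)/P(v\mid Z)]\le0$, again from Eq. (5).

Next, $v\le w\wedge\tilde w$, so Eq. (5) gives
$$\mathbb E\log\frac{d_v/s_{w\wedge\tilde w}}{P(v\mid Z,\tilde w)}\le0 .$$
By Bayes' rule, $P(v\mid Z,\tilde w)=P(v\mid Z)P(\tilde w\mid v)/P(\tilde w\mid Z)$. Hence
$$\mathbb E\log\frac{P(\tilde w\mid Z)}{\mu_{\tilde w}}+\mathbb E\log\frac{s_w}{s_{w\wedge\tilde w}}\le\kappa+\mathbb E\log\frac{P(\tilde w\mid v)}{\mu_{\tilde w}} .$$
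The last expectation equals the left side of Eq. (6). ∎

### A.3 Upper bound

We apply Lemma 1 twice, to build vertices $w',w''$ with $w\le w'\vee w''$.

**First vertex.** Take $Z=w\sim\nu$ and $P(v\mid w)=d_v/s_w$ for $v\le w$, so that $\kappa=0$. Call the resampled vertex $w'$, and put
$$\Delta=\mathbb E\log\frac{s_{w\vee w'}}{s_w}=\mathbb E\log\frac{s_w}{s_{w\wedge w'}},\qquad\chi=\mathbb E\log\frac{\nu_w}{\mu_w}\ge0 .$$
The lemma gives
$$\mathbb E\log\frac{P(w'\mid w)}{\mu_{w'}}+\Delta\le2h. \tag{7}$$
Since $w'\sim\nu$, and $\mathbb E\log[P(w'\mid w)/\nu_{w'}]\ge0$ by Eq. (5), it follows that $\chi+\Delta\le2h$.

**Second vertex.** Take $Z=(w,w')$ and let $I=\{i:w_i>w_i'\}$. Draw a new $v$ as follows. Set $v_i=w_i$ for $i\in I$, and draw the other coordinates $v_i\le w_i$ independently, with probabilities $d_{i,v_i}/s_{i,w_i}$. The growth condition gives
$$\frac{P(v\mid Z)}{d_v/s_w}=\prod_{i\in I}\frac{s_{i,w_i}}{d_{i,w_i}}\le c^{-|I|},\qquad\frac{s_w}{s_{w\wedge w'}}=\prod_{i\in I}\frac{s_{i,w_i}}{s_{i,w_i'}}\ge(1-c)^{-|I|}.$$
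Therefore $\kappa\le C\Delta$. The resampled vertex $w''$ satisfies $w''\ge v$, hence $w\le w'\vee w''$. The lemma gives
$$\mathbb E\log\frac{P(w''\mid w,w')}{\mu_{w''}}+\mathbb E\log\frac{s_{w\vee w''}}{s_w}\le2h+3C\Delta. \tag{8}$$

**Conclusion.** By definition, $T(B)$ is the sum of $\mu_w\mu_{w'}\mu_{w''}s_w/s_{w'\vee w''}$ over all triples with $w\in B$ and $w\le w'\vee w''$. Our random triple always lies in this set. Coordinate by coordinate, we also have
$$\frac{s_{w'\vee w''}}{s_w}\le\frac{s_{w\vee w'}}{s_w}\cdot\frac{s_{w\vee w''}}{s_w}.$$
Eqs. (5), (7) and (8) now give
$$-\log T(B)\le\mathbb E\log\Big[\frac{P(w,w',w'')}{\mu_w\mu_{w'}\mu_{w''}}\cdot\frac{s_{w'\vee w''}}{s_w}\Big]\le\chi+4h+3C\Delta\le4h+3C(\chi+\Delta)\le ah .$$
Thus $\omega^a\le T(B)$. ∎

## B Optimization results

### B.1 Computing sums over the grid

Call a function of one or more vertices *factorized* if it is a product over $i$ of functions of their $i$-th coordinates. Its sum over the grid is a product of $p$ one-coordinate sums. In particular, each entry of $\bar K$ is such a product.

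The distributions $\mu$ of Sections 3.1 and 3.2 are linear combinations of $n^2$ factorized functions, one per matrix entry. The probability of any prefix $(w_1,\dots,w_i)$ can therefore be computed in $O(n^2p(q+1))$ operations, and $\mu$ can be sampled one coordinate at a time. The law $d_v/s_z$ on $\{v\le z\}$ has independent coordinates.

The function $1_{w\le z'\vee z''}\,s_w/s_{z'\vee z''}$ is also factorized. Expanding the two copies of $\mu$ computes $M_w$ in $O(n^4p(q+1)^2)$ operations. Expanding three copies computes $T_t$ in $O(n^6p(q+1)^3)$ operations. This proves the running times in Propositions 2 and 3.

### B.2 Proof of Proposition 2

Let $t_1,t_2,\dots$ be the sources of $J^c$, and let $J_k=\mathrm D(t_k)\setminus\bigcup_{l<k}\mathrm D(t_l)$. These sets partition $J^c$. Let $\Omega_t$ be the hierarchical norm of the grid $\mathrm D(t)$.

A vertex outside $J$ has no descendant in $J$, and a vertex of $\mathrm D(t_k)\setminus J_k$ has no descendant in $J_k$. In each term $\|\beta_{\mathrm D(v)}\|$, keep only the blocks in the same part as $v$. This gives, for every $\beta$,
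$$\Omega(\beta)\ge\Omega(\beta_J)+\sum_k\Omega_{t_k}(\beta_{J_k}).$$
It follows that $\Omega^*(g)\le\max\{\delta,\max_k\Omega_{t_k}^*(g_{\mathrm D(t_k)})\}$. Proposition 1 on $\mathrm D(t)$ gives $\Omega_t^*(g_{\mathrm D(t)})^2\le\Sigma_tT_t^{2/a}$, and Eq. (4) concludes. ∎

### B.3 Proof of Proposition 3

Write $g=g(\alpha)$ and $U^2=\alpha^\top\bar K\alpha$.

**Step 1: the vertices outside $S$ are negligible.** The range of $K_w$ is contained in that of $\bar K$, so
$$\|g_w\|^2\le U^2\operatorname{tr}(\bar K^+K_w)\le nU^2s_w^2\mu_w. \tag{9}$$
Since $T(S^c)\le\theta$, Proposition 1 and monotonicity give $\Omega^*(g_{S^c})\le\sqrt n\,U\theta^{1/a}=\rho U$. As $\Omega^*(g)\le U$, we obtain
$$\Omega^*(g)^2-2\rho U^2\le\Omega^*(g_S)^2\le\Omega^*(g)^2. \tag{10}$$

**Step 2: the sampled groups preserve the norm on $S$.** Let $\hat\Omega(\beta)=\sum_{v\in G}\hat d_v\|\beta_{\mathrm D(v)}\|$. We claim that, with probability at least $1-\xi/2$,
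$$|\hat\Omega(\beta)-\Omega(\beta)|\le\rho\,\Omega(\beta)\quad\text{for all $\beta$ supported on }S. \tag{11}$$

The entries of $G$ have law $Q(v)=d_vM_v/s_v$. By Eq. (3), $M_v/s_v$ is nonincreasing in $v$. Hence $Q(v)>0$ whenever $v\le w\in S$. For $w\in S$ and $v$ in the support of $Q$, we also get
$$I_w(v):=1_{v\le w}\frac{s_v}{s_wM_v}\le\frac1{M_w}\le\frac1\theta .$$
Scale $\beta$ so that $\pi_w=s_w^2\|\beta_w\|^2$ is a probability distribution on $S$. By Eq. (2), $\Omega(\beta)\ge1$. Define
$$\phi_\pi(v)=\Big(\sum_w\pi_wI_w(v)^2\Big)^{1/2}\in[0,1/\theta].$$
Then $\Omega(\beta)=\mathbb E_Q\phi_\pi$, and $\hat\Omega(\beta)$ is the average of $\phi_\pi$ over $G$.

We discretize $\pi$ by Maurey's empirical method [12]. Let $\hat\pi$ be the empirical law of $m_0$ independent draws from $\pi$. For fixed $v$, the variable $\phi_{\hat\pi}(v)^2$ has mean $\phi_\pi(v)^2$ and variance at most $\phi_\pi(v)^2/(\theta^2m_0)$. If $\phi_\pi(v)>0$, then
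$$\mathbb E|\phi_{\hat\pi}(v)-\phi_\pi(v)|\le\frac{\mathbb E|\phi_{\hat\pi}(v)^2-\phi_\pi(v)^2|}{\phi_\pi(v)}\le\frac1{\theta\sqrt{m_0}}\le\frac\rho4 .$$
If $\phi_\pi(v)=0$, the left side is zero.

There are at most $|V|^{m_0}$ empirical laws of $m_0$ points of $S$. By Hoeffding's inequality, the $G$-average and the $Q$-mean of every $\phi_{\hat\pi}$ differ by at most $\rho/2$, except with probability $2|V|^{m_0}e^{-m\rho^2\theta^2/2}\le\xi/2$. On this event, averaging over $\hat\pi$ bounds the same difference for any $\phi_\pi$ by $\rho/2+2\cdot\rho/4=\rho$. This proves Eq. (11), which we assume from now on.

Let $K(\eta)=\sum_{w\in V}\zeta_w(\eta)K_w$. We use the variational formula of [1, Section 3.1]. For $\beta$ supported on $S$, the Cauchy–Schwarz inequality and then Fenchel conjugation give
$$\hat\Omega(\beta)^2=\inf_\eta\sum_{w\in S}\frac{\|\beta_w\|^2}{\zeta_w(\eta)},\qquad\hat\Omega^*(g_S)^2=\sup_\eta\alpha^\top K(\eta)\alpha. \tag{12}$$
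Here $\eta$ ranges over positive vectors with sum at most one, and the dual norm is taken among vectors supported on $S$.

Each $\zeta_w$ is nondecreasing and homogeneous of degree one, and $(1-\rho)\eta+\rho/m\in H$. Restricting the supremum to $H$ therefore loses at most a factor $1-\rho$. Since $(1-\rho)(1+\rho)^{-2}\ge1-3\rho$ and $(1-\rho)^{-2}\le1+4\rho$, Eq. (11) gives
$$(1-3\rho)\,\Omega^*(g_S)^2\le\max_{\eta\in H}\alpha^\top K(\eta)\alpha\le(1+4\rho)\,\Omega^*(g_S)^2. \tag{13}$$
Applying Eqs. (11) and (12) to a single block also shows that, for all positive $\eta$ with sum at most one,
$$\zeta_w(\eta)\le2/s_w^2,\qquad K(\eta)\preceq2\bar K. \tag{14}$$

**Step 3: the sampled kernels preserve $K(\eta)$.** Condition on $G$. Consider the vectors $\eta'$ with sum at most one whose entries are positive multiples of $\rho^2/m$. There are at most $(m/\rho^2)^m$ of them.

Let $A=(\bar K^+)^{1/2}$. For $w\sim\mu$, the matrix $\zeta_w(\eta')AK_wA/\mu_w$ has mean $AK(\eta')A$, because $\mu_w=0$ only if $K_w=0$. It is positive semidefinite with trace at most $2n$ by Eq. (14), so its entries lie in $[-2n,2n]$. By Hoeffding's inequality, all entries of all matrices $A(\hat K(\eta')-K(\eta'))A$ are at most $\rho/n$ in absolute value, except with probability
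$$2n^2(m/\rho^2)^me^{-N\rho^2/(8n^4)}\le\xi/2 .$$
On this event, $-\rho\bar K\preceq\hat K(\eta')-K(\eta')\preceq\rho\bar K$ for every $\eta'$.

Any $\eta\in H$ can be rounded down to such an $\eta'$, with $(1-\rho)\eta\le\eta'\le\eta$. Hence
$$(1-\rho)K(\eta)-\rho\bar K\preceq\hat K(\eta)\preceq(1-\rho)^{-1}\big(K(\eta)+\rho\bar K\big).$$
With Eq. (14), this yields
$$-4\rho\bar K\preceq\hat K(\eta)-K(\eta)\preceq4\rho\bar K\quad\text{for all }\eta\in H. \tag{15}$$
In each direction, the errors in Eqs. (10), (13) and (15) add up to at most $9\rho U^2=\tau U^2$. Neither event depends on $\alpha$. ∎

### B.4 Proof of Proposition 4

Each $\zeta_w$ is concave [1, Lemma 1], and $0\le\partial\zeta_w/\partial\eta_v\le\zeta_w/\eta_v$. On the event of Proposition 3, we have $\hat K(\eta)\preceq3\bar K$ on $H$. The function $\eta\mapsto\alpha^\top\hat K(\eta)\alpha$ is thus concave on $H$, with
$$0\le\frac{\partial}{\partial\eta_v}\,\alpha^\top\hat K(\eta)\alpha\le\frac{3m}\rho U^2. \tag{16}$$
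Projected subgradient ascent finds its maximum to within $\tau U^2$ in $O(m^3/\tau^4)$ steps. By Eq. (4), this determines the gap to within $\lambda\tau U^2$.

It remains to bound $U$. For $w\in J$, testing against a single block gives $\|g_w\|/s_w\le\Omega^*(g_J)=\delta$. The set $J^c$ is covered by the descendants of its at most $p|J|$ sources, and $s_w\ge\sum_{t\le v\le w}d_v$. Therefore $U^2\le|J|(\delta^2+p\Sigma_J)$. It suffices to take $1/\tau=\max\{1,\lambda|J|(\delta^2+p\Sigma_J)/\varepsilon\}$. ∎

### B.5 Proof of Proposition 5

We work on the event of Proposition 3 and put $E=L^2R^2/\lambda$. Since the loss is $L$-Lipschitz, $\mathcal L^*(-\lambda\alpha)$ is finite only if $|\alpha_j|\le L/(n\lambda)$ for all $j$. For such $\alpha$,
$$U\le\sum_j|\alpha_j|\bar K_{jj}^{1/2}\le LR/\lambda,\qquad\text{so}\quad\lambda U^2\le E .$$

**The small problem.** We have
$$\mathcal B(\eta)=\max_\alpha\ -\mathcal L^*(-\lambda\alpha)-\frac\lambda2\alpha^\top\hat K(\eta)\alpha .$$
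The expression being maximized is concave in $\alpha$, and continuous and convex in $\eta$ on the compact set $H$. The minimax theorem, Proposition 3 and Eq. (1) give $\min_H\mathcal B\le F^*+\tau E/2$.

Solving one single kernel problem gives the value of $\mathcal B$ and a subgradient. By Eq. (16), its entries are at most $2mE/\rho$ in absolute value. Step 2 of the algorithm therefore needs $O(1+m^3E^2/(\rho\varepsilon)^2)$ iterations. Its output, with the $\alpha$ of step 3, satisfies
$$\mathcal L(\hat K(\eta)\alpha)+\frac\lambda2\alpha^\top\hat K(\eta)\alpha=\mathcal B(\eta)\le F^*+\frac{\tau E}2+\frac\varepsilon2 .$$

**Return to the full problem.** The predictions of $\hat\beta$ on the observations are $K(\eta)\alpha$. By Eq. (15), each entry of $(K(\eta)-\hat K(\eta))\alpha$ is at most $4\rho RU$ in absolute value. Hence
$$\mathcal L(K(\eta)\alpha)\le\mathcal L(\hat K(\eta)\alpha)+4\rho E .$$
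The vector $\hat\beta$ is supported on $S$, so Eqs. (11), (12), (14) and (15) give
$$\Omega(\hat\beta)^2\le(1+4\rho)\,\hat\Omega(\hat\beta)^2\le(1+4\rho)\,\alpha^\top K(\eta)\alpha\le\alpha^\top\hat K(\eta)\alpha+12\rho U^2 .$$
Adding the two bounds,
$$F(\hat\beta)\le\mathcal B(\eta)+10\rho E\le F^*+\varepsilon/2+2\tau E\le F^*+\varepsilon .$$

**Square loss.** The Huber loss with threshold $L$ is $L$-Lipschitz, lies below the square loss, and equals it for residuals of size at most $L$. The output has Huber objective at most $F^*+\varepsilon\le2Y^2$, so $\Omega(\hat\beta)\le2Y/\sqrt\lambda$. By Eq. (2), its predictions on the observations are at most $2RY/\sqrt\lambda$ in absolute value. All residuals are thus at most $L$, and the two objectives agree at $\hat\beta$. ∎

Finally, by Eqs. (9) and (14), the estimate of Section 3.3 has second moment at most
$$\sum_{w:\,\mu_w>0}\frac{\zeta_w(\eta)^2\|g_w\|^2k_w(x,x)}{\mu_w}\le4nU^2\sum_w\frac{k_w(x,x)}{s_w^2},$$
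which gives the stated variance bound.

## C Proof of Proposition 6

Consider a graph with $r$ vertices and $e\ge1$ edges, and a half-integer $\delta\in\{\frac12,\frac32,\dots,e-\frac12\}$. Deciding whether some cut has more than $\delta$ edges is NP-complete [13].

**Construction.** Create $m$ variables, called copies, for each graph vertex, where $b\sqrt m\ge8\delta r$. Thus $p=rm$. For $b=2$ we take $m=(4\delta r)^2$. Let $k_{i,0}=1$ and $k_{i,1}=b^2x_ix_i'$, so that $\Phi_w(x)=d_w\prod_{i:w_i=1}x_i$. We use $n=e+2$ observations, with coefficients $\alpha_j$ as follows:

- for each edge, the vector equal to $-1$ on the copies of its endpoints and $+1$ elsewhere, with $\alpha_j=-1/2$;
- the vector $\mathbf 1$, with $\alpha_j=e/2$;
- the vector $\mathbf 0$, with $\alpha_j=\delta$.

For $w\in V$, consider the graph vertices having an odd number of copies $i$ with $w_i=1$, and let $\mathrm{cut}(w)$ be the size of the cut they define. Then $g=g(\alpha)$ satisfies
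$$g_w=d_w\big(\mathrm{cut}(w)+\delta\,1_{w=\mathbf 0}\big).$$
Since $\Omega(\beta)\ge\sum_wd_w|\beta_w|$, we have $\Omega^*(g)\le e$. Also $\alpha^\top\bar K\alpha\le2^pe^2$.

**If no cut exceeds $\delta$.** Then $\langle g,\beta\rangle\le\delta\,\Omega(\beta)$ for all $\beta$, with strict inequality unless $\beta$ is supported on the root. In particular, $\Omega^*(g)=\delta$.

**If the cut defined by a vertex set $X$ exceeds $\delta$.** Put $\beta'_w=(bm)^{-|X|}$ if $w$ consists of exactly one copy of each vertex of $X$, and $\beta'_w=0$ otherwise. Then $\sum_wd_w\beta'_w=1$. Hence $\langle g,\beta'\rangle\ge\delta+1/2$, and $|\langle\beta',\Phi(x_j)\rangle|\le1$ for all $j$. Counting groups by depth,
$$\Omega(\beta')=(bm)^{-|X|}\sum_{l=0}^{|X|}\binom{|X|}l(bm)^l\,m^{(|X|-l)/2}=\Big(1+\frac1{b\sqrt m}\Big)^{|X|}\le1+\frac1{4\delta}.$$
Therefore $\Omega^*(g)\ge\delta+\delta/(4\delta+1)$, and $\Omega^*(g)^2\ge\delta^2+1/6$.

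**Part (a).** Set $\lambda=1/n$ and $y_j=\delta+\alpha_j$. Let $\beta^0$ equal $\delta$ at the root and zero elsewhere. The gradient of the empirical risk at $\beta^0$ is $-\lambda g$. In the first case, convexity gives
$$F(\beta)-F(\beta^0)\ge\lambda\big(\delta\,\Omega(\beta)-\langle g,\beta\rangle\big)+\frac\lambda2\big(\Omega(\beta)-\delta\big)^2 .$$
So $\beta^0$ is the unique solution, and its hull has size one. In the second case, using $\lambda\le1/3$ and $\Omega(\beta')\le3/2$, we have for $t\ge0$
$$F(\beta^0+t\beta')-F(\beta^0)\le-\lambda t\Big(\delta+\frac12\Big)+\frac{t^2}2+\lambda t\Big(\delta+\frac14\Big)+\frac{9\lambda t^2}8\le-\frac{\lambda t}4+t^2 .$$
Taking $t=\lambda/8$ gives $F^*\le F(\beta^0)-1/(64n^2)$.

Run the supposed algorithm with $\varepsilon=1/(200n^2)$, and stop it after its time bound for a hull of size one. Answer "no large cut" exactly when it has returned a value within $\varepsilon$ of $F(\beta^0)$. This decides Max-Cut in polynomial time with bounded error.

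**Part (b).** Append $p'=\lceil p/\gamma\rceil$ variables with $k_{i,0}=0$ and $k_{i,1}=9$. The new $g$ is supported on the face where all new coordinates equal one. On this face, $g_w$, $s_w$ and $\Omega$ are all multiplied by $3^{p'}$. Thus $\Omega^*(g)$ is unchanged, while
$$\sum_w\|g_w\|^2/s_w^{2+\gamma}\le3^{-\gamma p'}2^pe^2\le e^2 .$$
With $\tau=1/(25e^2)$, the allowed error is less than $1/12$, which separates the two cases.

**Part (c).** Take $m=1$ and $b=8\delta r$, so that $p=r$. With $\tau=2^{-r}/(13e^2)$, the error is again less than $1/12$, and $\tau^{-o(1)}=2^{o(r)}$. ∎
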